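# Near-Optimal Query Complexity of Sinkhorn Distributionally Robust Optimization, With and Without a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to a smooth loss are needed to find a $\varrho$-stationary point of Sinkhorn distributionally robust optimization (DRO) with $n$ data points in $\mathbb R^d$. Wang (2025) obtained bounds of order $\varrho^{-6}$ under a log-Sobolev inequality and asked for the optimal rate. Under the same assumptions, we show that the optimal rate is
$$\varrho^{-3}\min\{1,n\varrho^2\}^{1/(d+2)},$$
up to logarithms and a polynomial in $d$. For fixed $n$ and $d$, this is polynomially below the usual variance-reduction rate $\varrho^{-3}$. The algorithm uses only gradients and needs no mean-field limit.

We then remove the log-Sobolev constant, whose inverse can be exponential in $1/\epsilon$, where $\epsilon$ is the entropic parameter. For Lipschitz losses whose values can also be queried, a second algorithm has leading term $\widetilde{\mathcal O}(\varrho^{-3}(n\varrho^2)^{1/(d+2)})$, with a constant that does not depend on $\epsilon$ at all. A lower bound that is also uniform in $\epsilon$ matches this term.

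## 1 Introduction

DRO chooses a decision against the least favorable distribution near the data. In Sinkhorn DRO [2], nearness is measured by entropy-regularized transport. The least favorable distribution is then a mixture of $n$ Gibbs measures, one for each data point.

Wang [1] used this structure to design Langevin-based algorithms, assuming that the loss is smooth and that the Gibbs measures satisfy a log-Sobolev inequality (LSI). The double-loop method finds a $\varrho$-stationary point with $\widetilde{\mathcal O}(\varrho^{-6})$ gradient evaluations [1, Theorem 3.8]. The single-loop method with batch size $b$ has complexity $\mathcal O(\varrho^{-6}n/b)$, provided that expectations are evaluated exactly [1, Theorem 4.5]. The optimal rate is left open there.

Two obstacles remain even after standard improvements. First, generic variance reduction stops at $\varrho^{-3}$ [6, 18]. Second, small entropic regularization $\epsilon$ is costly. The objective can have curvature of order $1/\epsilon$, and a Gibbs measure with two wells has an LSI constant exponentially small in $1/\epsilon$ [22]. This leads to the following question:

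> *What is the optimal query complexity of Sinkhorn DRO, and must its leading term pay for slow mixing or for small regularization?*

Write $h_*=(n\varrho^2)^{1/(d+2)}$. Our answer has three parts.

**Gradient-Only Algorithm.** Under the assumptions and cost measure of [1], we find a $\varrho$-stationary point with $\widetilde{\mathcal O}(\varrho^{-3}\min\{1,h_*\})$ gradient queries (Theorem 3.5). All constants are polynomial in $d$ and independent of $n$. For fixed $n$ and $d$, the exponent is $3-2/(d+2)$.

**Algorithm without LSI.** For Lipschitz losses, $\widetilde{\mathcal O}(\varrho^{-3}h_*+n\epsilon^{-d-1}\varrho^{-1})$ value and gradient queries suffice (Theorem 4.3). No mixing constant appears, and $\epsilon$ enters only the lower-order term.

**Lower Bounds.** Both leading terms are optimal among all randomized algorithms, up to logarithms and factors depending on $d$ (Theorem 5.1). Without a bound on the LSI constant, an additional cost of roughly $\epsilon^{-d/2}$ is unavoidable.

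### 1.1 Related Literature

**Algorithms for Sinkhorn DRO.** The closest work is [1]. Xu and Zhu [3] analyze a similar double-loop sampler, and dual methods appear in [2, 4]. For bounded losses, the dual is a coupled compositional problem, for which variance reduction reaches the exponent $3$ [5]. The $\varrho^{-3}$ branch of Theorem 3.5 likewise follows by combining known tools. The new content is the factor $h_*$, the removal of $\epsilon$ and of the LSI constant from the leading term, and the matching lower bounds.

**Sampling and Integration.** We use the proximal sampler [7, 8], implemented by a simple form of the first-order rejection sampling of Chen, Chewi, Daskalakis and Rakhlin [9]. The Poisson product estimator is classical; see [10]. Integrating an interpolant exactly and sampling the residual goes back to Bakhvalov [11]. Holzmüller and Bach [14] study approximation-based sampling and log-partition estimation from function values. Interpolation in the data variable was used for empirical risk minimization in [12, 13]. In our problem, the measure is itself unknown and changes with the decision.

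**Nonconvex Optimization.** Our outer loop is a composite form of SPIDER [6]. The convex model in Section 4 follows the prox-linear principle [15], and the local treatment of a softmax is related to [16]. Our lower bound builds on the chains of [17, 18]. We take from Peng, Tang and Jia [19] the idea of spreading a hidden direction over all components, behind a radial map and a flat gate. We need a different chain, whose components stay uniformly close and whose gradient stays large under Gibbs reweighting.

### 1.2 Notations

Norms are Euclidean or operator norms, and $[n]=\{1,\dots,n\}$. For a random vector, $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$. Total variation distance is the supremum over events. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors. Positive constants $c,C$ may change between occurrences.

### 1.3 Organization

Section 2 states the problem. Sections 3 and 4 present the two algorithms, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendices A–C.

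## 2 Setup of Sinkhorn DRO

Let $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ be the data, and let $f_\theta(z)$ be the loss at the decision $\theta\in\mathbb R^{d_\theta}$. Fix a penalty $\lambda>0$ and an entropic parameter $\epsilon>0$, and put $\tau=\lambda\epsilon$. By strong duality ([2]; see [1, Theorem 2.2]), penalized Sinkhorn DRO with cost $\frac12\|x-z\|^2$ amounts to minimizing
$$F(\theta)=\frac{\tau}{n}\sum_{i=1}^n\log\mathbb E_{z\sim\mathcal N(x^{(i)},\epsilon I)}\big[e^{f_\theta(z)/\tau}\big].\tag{1}$$
The worst-case distribution is $\frac1n\sum_i\mu^{\theta,i}$, where
$$\mu^{\theta,i}\propto e^{-V_{\theta,i}},\qquad V_{\theta,i}(z)=\frac{\|z-x^{(i)}\|^2}{2\epsilon}-\frac{f_\theta(z)}{\tau}.$$
We write $g_\theta(z)=\nabla_\theta f_\theta(z)$.

**Assumption 2.1.** The loss is continuously differentiable, $F$ is finite, and:

(I) $\|g_\theta(z)\|\le L_1$ everywhere;

(II) each of $\nabla_\theta f$ and $\nabla_zf$ is $L_2$-Lipschitz in each of $\theta$ and $z$;

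(III) the initial point satisfies $F(\theta_0)-\inf F\le\Delta$.

Since $g$ is bounded, we may differentiate under the integral. For bounded measurable $\varphi$, this gives
$$\nabla F(\theta)=\frac1n\sum_i\mathbb E_{\mu^{\theta,i}}[g_\theta],\qquad \nabla_\theta\,\mathbb E_{\mu^{\theta,i}}[\varphi]=\frac1\tau\operatorname{Cov}_{\mu^{\theta,i}}(\varphi,g_\theta).\tag{2}$$

A random point $\widehat\theta$ is *$\varrho$-stationary* if $\mathbb E\|\nabla F(\widehat\theta)\|^2\le\varrho^2$. A *gradient query* returns $(\nabla_\theta f,\nabla_zf)$ at a chosen $(\theta,z)$. A *first-order query* also returns $f_\theta(z)$. Complexity means the expected number of queries. None of our upper bounds depends on $d_\theta$.

**Remark 2.2 (Stationarity Criterion).** In [1], the upper-level objective is written as $\frac1n\sum_i\mathbb E_{\mu^{\theta,i}}f_\theta$. The hypergradient analyzed there is nevertheless the first expression in (2), which is the gradient of (1). We therefore bound the same vector field.

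Both algorithms use one identity for gradient increments. Given $\theta,\theta'$, let $u=\theta'-\theta$ and $\theta^t=\theta+tu$. Draw $i\in[n]$ and $t\in[0,1]$ uniformly. Then draw $z_0\sim\mu^{\theta',i}$ and $z_1,z_2\sim\mu^{\theta^t,i}$ independently, and set
$$\mathcal C(\varphi,\psi)=\big(\varphi(z_1)-\varphi(z_2)\big)\,\big\langle\psi(z_1)-\psi(z_2),u\big\rangle .$$
Integrating the second formula in (2) along the segment yields
$$\nabla F(\theta')-\nabla F(\theta)=\mathbb E\Big[g_{\theta'}(z_0)-g_\theta(z_0)+\frac1{2\tau}\mathcal C(g_\theta,g_{\theta^t})\Big].\tag{3}$$

## 3 Gradient-Only Variance-Reduced Sampling Algorithm

We begin with an outer loop that splits the objective into a known convex model $M$ and a remainder $D$. This section takes $M=0$. Section 4 uses a nontrivial model.

> **Algorithm 1 (Anchored Trust-Region Method).**
> Given $\ell>0$ and an integer $m\ge1$, set $\gamma=\varrho/16$, $r=\gamma/\ell$ and $T=2\lceil\ell\Delta/\gamma^2\rceil$. For $k=0,\dots,T-1$:
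>
> 1. If $m$ divides $k$, set the anchor $a=\theta_k$. Build a convex $C^1$ model $M$, put $D=F-M$, and let $v_k$ be an *anchor estimate* of $\nabla D(a)$.
> 2. Otherwise, let $v_k$ be $v_{k-1}$ plus the mean of $m$ independent *increment estimates* of $\nabla D(\theta_k)-\nabla D(\theta_{k-1})$.
> 3. Let $\theta_{k+1}$ minimize $M(\theta)+\langle v_k,\theta\rangle$ over $\|\theta-\theta_k\|\le r$. Record $p_k=\nabla M(\theta_{k+1})+v_k$.
>
> **Output** $\widehat\theta=\theta_{\hat k+1}$, with $\hat k$ uniform among the $T/2$ indices of smallest $\|p_k\|$.

**Lemma 3.1 (Outer Loop).** *Let $F$ be any $C^1$ function with $F(\theta_0)-\inf F\le\Delta$. Suppose that, conditionally on the past:*

*(I) every anchor estimate has mean squared error at most $\gamma^2$;*

*(II) for $\theta,\theta'$ within distance $mr$ of the anchor, the increment estimate is unbiased and has norm at most $\ell\|\theta'-\theta\|$.*

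*Then $\mathbb E\|\nabla F(\widehat\theta)\|^2\le\varrho^2/4$.*

### 3.1 Sampling the Worst-Case Distributions

**Assumption 3.2.** Every $\mu=\mu^{\theta,i}$ satisfies the LSI $\mathrm{KL}(\nu\|\mu)\le\frac1{2\alpha}\mathbb E_\nu\|\nabla\log(\nu/\mu)\|^2$.

Assumptions 2.1 and 3.2 are the hypotheses of [1, Theorems 3.8 and 4.5], without the variance condition imposed there. The gradient of $V_{\theta,i}$ is $\beta$-Lipschitz, with $\beta=(1+L_2/\lambda)/\epsilon$. Decreasing $\alpha$ if necessary, we assume $\kappa=\beta/\alpha\ge1$.

**Lemma 3.3 (Sampler, after [8, 9]).** *Let $\delta\in(0,1)$ and $H=\kappa\big(4d+\|\nabla V_{\theta,i}(x^{(i)})\|^2/\beta\big)$. One can sample $\mu^{\theta,i}$ within total variation distance $\delta$ using $\mathcal O(\kappa d\log^2(H/\delta))$ gradient queries in expectation.*

We describe the estimators with exact samples. The proof of Theorem 3.5 accounts for the sampling error.

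### 3.2 The Anchor Estimator

Plain Monte Carlo needs order $\varrho^{-2}$ samples at each anchor. To do better, we approximate both the integrand and the measure on a grid. The difficulty is that gradient queries do not reveal density ratios, so the importance weights must also be estimated without bias.

Fix $\theta$ and $i$, and drop them from the notation. Define
$$R^2=\frac4\alpha\log\frac{36dL_1^2}{\gamma^2},\qquad A=5d^{3/2}\beta R^2L_1+\sqrt d\,L_2R.$$

> **Algorithm 2 (Gradient-Only Control Variate).** The input is an integer $K\ge A/L_1$.
>
> 1. Draw $o\sim\mu$ and partition $Q=o+[-R,R]^d$ into $K^d$ congruent cubes. Let $c(z)$ be the center of the cube containing $z$. Query all centers, and set $\widetilde g(z)=g(c(z))$ and $b(z)=\nabla V(c(z))$.
> 2. With $z^{[l,t]}=(z_1,\dots,z_{l-1},\,o_l+t(z_l-o_l),\,o_{l+1},\dots,o_d)$, define
> $$\widetilde V(z)=\sum_{l=1}^d(z_l-o_l)\int_0^1b_l(z^{[l,t]})\,dt,\qquad\widetilde\mu\propto e^{-\widetilde V}\mathbf 1_Q.$$
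> A *probe* at $z$ is $\xi(z)=d\,(z_l-o_l)\,(\partial_lV-b_l)(z^{[l,t]})$, with fresh uniform $(l,t)\in[d]\times[0,1]$.
> 3. Draw $z\sim\widetilde\mu$, $z'\sim\mu$ and $J\sim\mathrm{Poisson}(1)$ independently. If $z'\notin Q$, reset $z'=o$. Using independent probes, return
> $$Y=\mathbb E_{\widetilde\mu}[\widetilde g]+Wg(z)-\widetilde g(z),\qquad W=\prod_{j=1}^J\big(1+\xi_j(z')-\xi_j'(z)\big).$$

Step 3 can be repeated on the same grid. The function $\widetilde V$ is affine on each cube, so $\widetilde\mu$ can be sampled directly and $\mathbb E_{\widetilde\mu}[\widetilde g]$ is an explicit finite sum.

**Lemma 3.4 (Bias, Variance and Cost).** *Under Assumptions 2.1 and 3.2, for $\varrho\le L_1$:*

*(I) $\mathbb E\big\|\mathbb E[Y\mid o]-\mathbb E_\mu g\big\|^2\le\gamma^2/2$;*

*(II) $\operatorname{Var}(Y\mid o)\le A^2/K^2$;*

*(III) Steps 1–2 use one sample from $\mu$ and $K^d$ queries. Step 3 uses one sample from $\mu$ and three queries in expectation.*

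### 3.3 Convergence Analysis

**Theorem 3.5 (Gradient Complexity).** *Suppose Assumptions 2.1 and 3.2 hold and $0<\varrho\le L_1$. Set*
$$\ell=L_2+\frac{2L_1^2}{\tau},\qquad\sigma_*=\min\big\{L_1,\;2A^{d/(d+2)}h_*\big\},\qquad m=\lceil\sigma_*/\varrho\rceil.$$
*Algorithm 1 with $M=0$ can be implemented to return a $\varrho$-stationary point using*
$$\widetilde{\mathcal O}\Big(\kappa d\Big(\frac{\sigma_*^2}{\varrho^2}+\frac{\ell\Delta\sigma_*}{\varrho^3}\Big)\Big)$$
*gradient queries in expectation. For fixed $\lambda,\epsilon,\alpha,L_1,L_2,\Delta$, this is*
$$\widetilde{\mathcal O}\big(d^{5/2}\varrho^{-3}\min\{1,n\varrho^2\}^{1/(d+2)}\big).$$
*The hidden logarithms involve these six constants, $d$, $1/\varrho$ and $\max_i\|\nabla_zf_{\theta_0}(x^{(i)})\|$.*

**Remark 3.6 (Comparison with [1]).** The bound is at most $\widetilde{\mathcal O}(d\varrho^{-3})$ for every $n$, whereas the bounds of [1] scale as $d\varrho^{-6}$. The further gain $h_*$ matters when $d$ is small compared with $\log(1/(n\varrho^2))$. Lemma 3.3 also supplies worst-case scenarios at $\widehat\theta$. Unlike the mean-field method of [1], our method has inner loops.

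## 4 Model-Based Sampling Algorithm without LSI

Theorem 3.5 pays for mixing through $\kappa$ and for curvature through $\ell$. We now remove both costs from the leading term. This section uses first-order queries and replaces Assumption 3.2 by the following condition, which also appears in [1, Proposition 3.3].

**Assumption 4.1.** $\|\nabla_zf_\theta(z)\|\le L_1$ everywhere.

In this section, $\epsilon\le1$ and $\varrho\le1/2$. All constants depend only on $(d,\lambda,L_1,L_2,\Delta)$.

Let $Q_i=x^{(i)}+[-R,R]^d$, where now $R=C\sqrt{\log(1/\varrho)}$. Let $\bar\mu^{\theta,i}$ be $\mu^{\theta,i}$ conditioned on $Q_i$. Let $\bar F$ be (1) with the indicator of $Q_i$ inserted in the $i$-th expectation. We run Algorithm 1 on $\bar F$.

Choose a mesh size $0<h\le\sqrt\epsilon$ and put $\chi=1+h/\epsilon$. Partition each $Q_i$ into $\lceil2R/h\rceil^d$ congruent cubes, with centers $c(z)$. At an anchor $a$, query all centers. Let $\widehat V_{\theta,i}(z)$ be the first-order Taylor polynomial of $(\theta,z)\mapsto V_{\theta,i}(z)$ at $(a,c(z))$, and define
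$$\widehat g(z)=g_a(c(z)),\qquad\widehat\mu^{\theta,i}\propto e^{-\widehat V_{\theta,i}}\mathbf 1_{Q_i},\qquad M(\theta)=\frac\tau n\sum_i\log\int_{Q_i}e^{-\widehat V_{\theta,i}(z)}dz.\tag{4}$$
The model $M$ is an explicit average of log-sum-exp functions of $\theta$, so it is convex. It absorbs the curvature of order $1/\epsilon$.

Write $\Xi=V_{\theta,i}-\widehat V_{\theta,i}$. A *weighted sample at $(\theta,i)$* is a pair $(z,W)$, where $z\sim\widehat\mu^{\theta,i}$ and $W=e^{\Xi(z')-\Xi(z)}$ for an independent $z'\sim\bar\mu^{\theta,i}$.

### 4.1 Convergence Analysis

**Lemma 4.2 (Remainder Estimators).** *Suppose Assumptions 2.1 and 4.1 hold. Let $D=\bar F-M$, let $\theta,\theta'$ lie within distance $h$ of $a$, and draw $i\in[n]$ and $t\in[0,1]$ uniformly.*

*(I) For a weighted sample $(z,W)$ at $(a,i)$, the vector $Wg_a(z)-\widehat g(z)$ has mean $\nabla D(a)$ and norm at most $C\chi h$.*

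*(II) Draw independently $z_0\sim\bar\mu^{\theta',i}$ and weighted samples $(z_1,W_1),(z_2,W_2)$ at $(\theta^t,i)$. Then*
$$g_{\theta'}(z_0)-g_\theta(z_0)+\frac1{2\tau}\Big[W_1W_2\,\mathcal C(g_\theta,g_{\theta^t})-\mathcal C(\widehat g,\widehat g)\Big]$$
*has mean $\nabla D(\theta')-\nabla D(\theta)$ and norm at most $C\chi^2\|\theta'-\theta\|$.*

*(III) Once the grid has been queried, each estimator can be generated exactly with $\mathcal O(1)$ first-order queries in expectation.*

For $h\le\epsilon$, the remainder is therefore $\mathcal O(1)$-smooth, however small $\epsilon$ is.

**Theorem 4.3 (Complexity without LSI).** *Suppose Assumptions 2.1 and 4.1 hold. For every $0<h\le\sqrt\epsilon$, Algorithm 1 with the model (4) returns a $\varrho$-stationary point of $F$ using*
$$\mathcal O\Big(\Big(1+\frac h\epsilon\Big)^4\frac{h}{\varrho^3}+\frac{n\log^{d/2}(1/\varrho)}{h^{d+1}\varrho}\Big)$$
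*first-order queries in expectation. The choices $h=\min\{h_*,\epsilon\}$ and $h=\min\{h_*,\sqrt\epsilon\}$ give, respectively,*
$$\widetilde{\mathcal O}\Big(\frac{h_*}{\varrho^3}+\frac{n}{\epsilon^{d+1}\varrho}\Big)\qquad\text{and}\qquad\widetilde{\mathcal O}\Big(\frac{h_*}{\epsilon^2\varrho^3}+\frac{n}{\epsilon^{(d+1)/2}\varrho}\Big).\tag{5}$$
*In particular, if $n\varrho^2\le\epsilon^{d+2}$, the complexity is $\widetilde{\mathcal O}(\varrho^{-3}h_*)$, with no dependence on $\epsilon$ or on an LSI constant.*

**Remark 4.4 (Queries and Arithmetic).** Step 3 of Algorithm 1 is now an explicit convex program, which we assume is solved exactly. It requires no queries. Theorem 4.3 does not bound its arithmetic cost.

## 5 Lower Bounds

We consider arbitrary randomized algorithms that know the data and the constants, and that make first-order queries. The *complexity of a class* is the smallest worst-case expected number of queries among algorithms that return a $\varrho$-stationary point on every instance of the class. The data and $d_\theta$ are part of the instance.

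**Theorem 5.1 (Lower Bounds).** *Fix $\lambda,L_1,L_2,\Delta>0$.*

*(I) Fix also $\epsilon>0$ and $0<\alpha<1/\epsilon$. There is $c>0$, independent of $n$, $d$ and $\varrho$, such that for $\varrho\le cd^{-2}$ the class defined by Assumptions 2.1 and 3.2 has complexity at least*
$$c\,d^{-3/2}\varrho^{-3}\min\{1,h_*\}.$$

*For the remaining parts, let $L_2>\lambda$ and consider the class defined by Assumptions 2.1 and 4.1. There is $c>0$, depending only on $(d,\lambda,L_1,L_2,\Delta)$, such that:*

*(II) if $\varrho\le c$ and $h_*\le\sqrt\epsilon\le1$, the complexity is at least $c\,\varrho^{-3}h_*$;*

*(III) if $\varrho\le\sqrt\epsilon\le c$, the complexity is at least $c\,(\epsilon\log(1/\epsilon))^{-d/2}$.*

Part (I) matches Theorem 3.5 for all $n$, up to $d^4$ and logarithms. Part (II) matches Theorem 4.3 up to logarithms, uniformly over $n\varrho^2\le\epsilon^{d+2}$. The condition $L_2>\lambda$ is exactly the case in which $f_\theta(z)-\frac\lambda2\|z-x^{(i)}\|^2$ can fail to be concave in $z$. Part (III) shows that the power of $1/\epsilon$ in a bound such as (5) must grow with $d$.

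## 6 Conclusion

Under the assumptions of [1], the optimal accuracy exponent for fixed $n$ and $d$ is $3-2/(d+2)$. It becomes $3$ when $n\ge\varrho^{-2}$. At high accuracy, for Lipschitz losses with accessible values, neither slow mixing nor small regularization increases the leading query cost.

Several questions remain. We have not determined the optimal dependence on $\epsilon$ when $n\varrho^2>\epsilon^{d+2}$. The instances in Theorem 5.1(I)–(II) use widely separated data and large $d_\theta$, so more restricted classes may be easier. We also do not know whether a single-loop method attains these rates.

## Appendix A Proofs for Section 3

**Proof of Lemma 3.1.** The iterates of an epoch, including its endpoint, lie within distance $mr$ of the anchor. By (II), $\nabla D$ is $\ell$-Lipschitz on that ball.

Let $e_k=v_k-\nabla D(\theta_k)$. Each execution of Step 2 adds a conditionally centered error with second moment at most $\ell^2r^2/m=\gamma^2/m$. Hence $\mathbb E\|e_k\|^2\le2\gamma^2$.

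Let $u_k=\theta_{k+1}-\theta_k$. Optimality in Step 3 gives $\langle p_k,u_k\rangle=-r\|p_k\|$. By convexity of $M$ and smoothness of $D$,
$$F(\theta_{k+1})-F(\theta_k)\le\langle\nabla M(\theta_{k+1})+\nabla D(\theta_k),u_k\rangle+\frac{\ell r^2}2\le r\Big(-\|p_k\|+\|e_k\|+\frac\gamma2\Big).$$
Sum over $k$ and use $\Delta/(rT)\le\gamma/2$. On every sample path,
$$\|p_{\hat k}\|\le\frac2T\sum_k\|p_k\|\le2\gamma+\frac2T\sum_k\|e_k\|.$$
Thus $p_{\hat k}$ has $L^2$ norm at most $(2+2\sqrt2)\gamma$. Also $\mathbb E\|e_{\hat k}\|^2\le\frac2T\sum_k\mathbb E\|e_k\|^2\le4\gamma^2$. Finally,
$$\nabla F(\theta_{k+1})=p_k-e_k+\nabla D(\theta_{k+1})-\nabla D(\theta_k),$$
and the last difference has norm at most $\gamma$. So $\nabla F(\widehat\theta)$ has $L^2$ norm at most $(5+2\sqrt2)\gamma\le\varrho/2$. ∎

**Proof of Lemma 3.3.** Write $V=V_{\theta,i}$, $x=x^{(i)}$ and $\eta=1/(4\beta d)$. From a point $z$, the proximal sampler draws $y\sim\mathcal N(z,\eta I)$ and then draws the next point from
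$$\pi_y\propto\exp\big(-V(\cdot)-\|\cdot-y\|^2/(2\eta)\big).$$
We use two published facts about a target $\mu\propto e^{-V}$ that satisfies the LSI.

- After $j$ steps, the KL divergence to $\mu$ is at most $(1+\alpha\eta)^{-2j}$ times its initial value [8, Theorem 3].
- If $\nabla V$ is $\beta$-Lipschitz, every $\nu$ satisfies $\mathbb E_\nu\|\nabla V\|^2\le4\beta^2\alpha^{-1}\mathrm{KL}(\nu\|\mu)+2d\beta$ [20, Lemma 12].

Start from $\mathcal N(x,\beta^{-1}I)$. By the LSI, the initial divergence is at most
$$\frac1{2\alpha}\mathbb E\|\nabla V(z)-\beta(z-x)\|^2\le\frac{\|\nabla V(x)\|^2+4\beta d}{\alpha}=H.$$
By Pinsker's inequality, $\lceil4\kappa d\log(H/\delta^2)\rceil$ steps suffice. It remains to sample $\pi_y$ exactly.

*Centering.* Iterate $u\leftarrow y-\eta\nabla V(u)$ from $u=y$ until the residual $\zeta=u-y+\eta\nabla V(u)$ satisfies $\|\zeta\|\le\sqrt\eta$. The map is a $\frac14$-contraction, so this takes $\mathcal O(\log(2+\eta\|\nabla V(y)\|^2))$ queries. The two facts above give $\eta\,\mathbb E\|\nabla V(y)\|^2\le2\kappa H+2\le H^2$ at every step. By Jensen's inequality, the expected cost is $\mathcal O(\log H)$.

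*Rejection.* Put $\omega=1/\eta-\beta\ge3/(4\eta)$ and propose $z\sim\mathcal N(u-\zeta/(\omega\eta),\,\omega^{-1}I)$. The ratio of $\pi_y$ to the proposal density is proportional to $\exp(-\int_0^1\psi)$, where
$$\psi(t)=\langle\nabla V(u+t(z-u))-\nabla V(u),z-u\rangle+\beta t\|z-u\|^2\in[0,\,2\beta t\|z-u\|^2].$$
Draw a unit-rate Poisson process on $[0,1]\times[0,2\beta\|z-u\|^2]$, and accept if no point lies below the graph of $\psi$. This has probability $\exp(-\int_0^1\psi)$, so an accepted point has law $\pi_y$.

Under the proposal, $\mathbb E\|z-u\|^2\le\frac{16}9\eta+\frac43\eta d\le1/\beta$. A trial therefore costs at most two queries in expectation. By Jensen's inequality, it succeeds with probability at least $1/e$. ∎

**Proof of Lemma 3.4.** Condition on $o$. Every $z\in Q$ is within distance $\sqrt dR/K$ of $c(z)$. Hence
$$\|g-\widetilde g\|\le\frac{L_2\sqrt dR}K,\qquad|\xi(z)|\le\omega:=\frac{d^{3/2}\beta R^2}K\le\frac15.$$
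By the fundamental theorem of calculus, a probe at $z$ has mean $\Xi(z)=V(z)-V(o)-\widetilde V(z)$. In particular, $|\Xi|\le\omega$ and $\Xi(o)=0$.

Condition also on $z$ and $z'$, and let $X=\xi(z')-\xi'(z)$. The Poisson generating function gives
$$\mathbb EW=e^{\mathbb EX}=e^{\Xi(z')-\Xi(z)},\qquad\mathbb EW^2=e^{2\mathbb EX+\mathbb EX^2}.$$
Since $|X|\le2\omega\le1/2$,
$$\mathbb E(W-1)^2=e^{2\mathbb EX}\big(e^{\mathbb EX^2}-1\big)+\big(e^{\mathbb EX}-1\big)^2\le25\omega^2.$$
Thus $Y-\mathbb E_{\widetilde\mu}\widetilde g=(W-1)g(z)+g(z)-\widetilde g(z)$ has conditional $L^2$ norm at most $5\omega L_1+L_2\sqrt dR/K=A/K$. This proves (II).

Let $q=\mu(Q^c)$, and let $\mu_Q$ be $\mu$ conditioned on $Q$. Then $d\mu_Q/d\widetilde\mu=e^{-\Xi}\,\mathbb E_{\mu_Q}e^{\Xi}$, so
$$\mathbb E[Y\mid o]=(1-q)\,\mathbb E_{\mu_Q}g+q\,\mathbb E_{\widetilde\mu}[e^{-\Xi}g].$$
This differs from $\mathbb E_\mu g$ by at most $(1+e^\omega)qL_1\le3qL_1$.

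By Herbst's argument [21], the LSI implies $\mathbb E_\mu e^{s(z_l-\mathbb Ez_l)}\le e^{s^2/(2\alpha)}$ for every coordinate $l$ and every $s\in\mathbb R$. Chernoff's bound for the difference of two independent samples gives $\mathbb Eq\le2de^{-\alpha R^2/4}$. Therefore $9L_1^2\mathbb Eq^2\le9L_1^2\mathbb Eq\le\gamma^2/2$, which is (I). Part (III) follows from $\mathbb EJ=1$. ∎

**Proof of Theorem 3.5.** First suppose that all samples are exact. Use the random vector in (3) as the increment estimate. Its norm is at most $\ell\|\theta'-\theta\|$.

Put $x=(A^2/(n\varrho^2))^{1/(d+2)}$, so that $\sigma_*=\min\{L_1,2A/x\}$. Since $A\ge L_1\ge\varrho$, we have $\sigma_*\ge\varrho$. There are two cases for the anchor estimate.

- If $\sigma_*=L_1$, average $g_a(z)$ over $\lceil L_1^2/\gamma^2\rceil=\mathcal O(m^2)$ independent draws, each with uniform $i$ and $z\sim\mu^{a,i}$.
- Otherwise $x>2A/L_1\ge2$, so $K=\lfloor x\rfloor\ge x/2\ge A/L_1$. For each $i$, build one grid and repeat Step 3 of Algorithm 2 independently $B=\lceil2A^2/(K^2n\gamma^2)\rceil$ times. Average all $nB$ outputs. Given the grids, the variance is at most $A^2/(K^2nB)\le\gamma^2/2$. By Lemma 3.4(I) and convexity, the expected squared conditional bias is at most $\gamma^2/2$. The cost is $\mathcal O(n(K^d+B))=\mathcal O(nx^d)$, and $nx^d=\sigma_*^2/(4\varrho^2)$.

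In both cases the mean squared error is at most $\gamma^2$, so Lemma 3.1 applies. The number of samples and the expected number of other queries are both
$$\mathcal O\big(\lceil T/m\rceil m^2+Tm\big)=\mathcal O\big(\sigma_*^2\varrho^{-2}+\ell\Delta\sigma_*\varrho^{-3}\big).$$

The number $N_s$ of samples is deterministic. Generate each one by Lemma 3.3 with $\delta=\varrho^2/(2L_1^2N_s)$. Coupling call by call, the actual and exact runs agree except with probability at most $N_s\delta$. Since $\|\nabla F\|\le L_1$,
$$\mathbb E\|\nabla F(\widehat\theta)\|^2\le\varrho^2/4+L_1^2N_s\delta\le\varrho^2.$$
Every sampler call has $\|\theta-\theta_0\|\le Tr$, and hence
$$\tau\|\nabla V_{\theta,i}(x^{(i)})\|\le\|\nabla_zf_{\theta_0}(x^{(i)})\|+L_2Tr.$$
Each call therefore costs $\widetilde{\mathcal O}(\kappa d)$ queries in expectation. The second bound of the theorem follows from $A=\widetilde{\mathcal O}(d^{3/2})$. ∎

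## Appendix B Proofs for Section 4

**Proof of Lemma 4.2.** The function $\tau V_{\theta,i}(z)$ has a $C$-Lipschitz gradient jointly in $(\theta,z)$. For $\|\theta-a\|\le h$ and $z\in Q_i$, it follows that
$$|\Xi(z)|\le\omega:=Ch^2/\epsilon\le C,\qquad\|g_\theta(z)-\widehat g(z)\|\le Ch.\tag{6}$$
The law $\widehat\mu^{\theta,i}$ is a finite mixture of products of truncated exponential laws, so sampling it needs no queries. Accepting such a sample with probability $e^{-\Xi(z)-\omega}$ produces $\bar\mu^{\theta,i}$ exactly, after at most $e^{2\omega}$ trials in expectation. This proves (III).

For a weighted sample,
$$\mathbb E[W\mid z]=e^{-\Xi(z)}\,\mathbb E_{\bar\mu^{\theta,i}}e^{\Xi}=\frac{d\bar\mu^{\theta,i}}{d\widehat\mu^{\theta,i}}(z),\qquad|W-1|\le e^{2\omega}-1\le Ch^2/\epsilon.$$
Identities (2) and (3) hold for $\bar F$ with $\bar\mu$ in place of $\mu$. They also hold for $M$ with $(\widehat\mu,\widehat g)$ in place of $(\mu,g)$. Since $\widehat g$ does not depend on $\theta$, subtracting the two versions gives both claims about the mean.

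By (6), the vector in (I) has norm at most $C(h+h^2/\epsilon)=C\chi h$. The form $\mathcal C$ is bilinear, and $g,\widehat g$ are bounded by $L_1$. Hence the bracket in (II) has norm at most $C(h+h^2/\epsilon)\|\theta'-\theta\|$. The whole vector has norm at most
$$C\big(1+h/\epsilon+h^2/\epsilon^2\big)\|\theta'-\theta\|\le C\chi^2\|\theta'-\theta\|.\qquad∎$$

**Proof of Theorem 4.3.** *Truncation.* Let $\zeta\sim\mathcal N(0,\epsilon I)$ and take $R\ge8L_1/\lambda$. On $\{\|\zeta\|>R\}$ we have $L_1\|\zeta\|/\tau\le\|\zeta\|^2/(4\epsilon)-R^2/(8\epsilon)$. By Assumption 4.1, and by Jensen's inequality in the denominator,
$$\mu^{\theta,i}(Q_i^c)\le\frac{\mathbb E\big[e^{L_1\|\zeta\|/\tau}\mathbf 1_{\|\zeta\|>R}\big]}{\mathbb E\,e^{-L_1\|\zeta\|/\tau}}\le2^{d/2}\exp\Big(-\frac{R^2/8-L_1\sqrt d/\lambda}{\epsilon}\Big).$$
For $R=C\sqrt{\log(1/\varrho)}$ with $C$ large, this is at most $\min\{1/2,\varrho/(4L_1)\}$, uniformly in $\epsilon\le1$. Consequently,
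$$\|\nabla\bar F-\nabla F\|\le\varrho/2,\qquad-\lambda\le\bar F-F\le0.$$

*Parameters.* Run Algorithm 1 on $\bar F$ with gap bound $\Delta+\lambda$ and
$$\ell=\max\{C\chi^2,\gamma/h\},\qquad m=\lfloor h/r\rfloor.$$
Then $r\le h$, so $m\ge h/(2r)$ and $mr\le h$. Use Lemma 4.2(II) for the increments. At each anchor, average $\lceil C\chi^2h^2/\gamma^2\rceil$ independent copies of the estimator in Lemma 4.2(I). Lemma 3.1 and the triangle inequality in $L^2$ show that the output is $\varrho$-stationary for $F$.

*Cost.* We have $T=\mathcal O(\ell/\varrho^2)$, so there are $\lceil T/m\rceil=\mathcal O(1/(h\varrho))$ anchors. Each costs $\mathcal O(n(R/h)^d+\chi^2h^2/\varrho^2)$ queries. The increments cost
$$\mathcal O(Tm)=\mathcal O(\ell^2h/\varrho^3)=\mathcal O\big(\chi^4h/\varrho^3+1/(h\varrho)\big).$$
Adding these gives the first bound. The bounds (5) follow from $nh_*^{-d-1}/\varrho=h_*/\varrho^3$, with $\chi\le2$ for the first choice of $h$ and $\chi\le2/\sqrt\epsilon$ for the second. ∎

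## Appendix C Proofs for Section 5

### C.1 A Chain That Tolerates Reweighting

Fix integers $N,S\ge1$ and sign vectors $\sigma_1,\dots,\sigma_S\in\{\pm1\}^N$. We use three functions.

- The radial map is $P(v)=v/\sqrt{1+\|v\|^2}$ on $\mathbb R^N$.
- The penalty $H$ is defined by $H(0)=0$ and $H'(t)=\min\{(t-1)_+,1\}$.
- The gate $G(s)$ equals $0$ for $s\le\frac18$, equals $\sin^2(4\pi(s-\frac18))$ on $[\frac18,\frac14]$, and equals $1$ for $s\ge\frac14$. It satisfies $G'^2=64\pi^2G(1-G)$.

For $y=(y_1,\dots,y_S)\in(\mathbb R^N)^S$, define
$$s_t=\frac{\langle\sigma_t,P(y_t)\rangle}{\sqrt N},\qquad G_t=G(s_t),\qquad\Gamma_t=(1-G_t)\prod_{k<t}G_k,$$
$$u_0(y)=\frac1{\sqrt N}\sum_t\big(H(\|y_t\|)-4G_t\big),\qquad u_j(y)=-\sum_t\Gamma_t\,\sigma_{tj}P(y_t)_j\quad(j\in[N]).$$

**Lemma C.1.** *There is an absolute constant $C$ such that:*

*(I) The functions $u_0,\dots,u_N$ vanish at $0$ and have $C$-Lipschitz gradients. For $j\ge1$, $|u_j|\le1$ and $\|\nabla u_j\|\le C$. Also $u_0\ge-4S/\sqrt N$ and $\|\nabla u_0\|\le C\sqrt{S/N}$.*

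*(II) If $s_S(y)\le1/8$ and $|w_j-1|\le1/20$ for all $j$, then*
$$\Big\|\nabla u_0(y)+\frac1N\sum_jw_j\nabla u_j(y)\Big\|\ge\frac1{100\sqrt N}.$$

**Proof.** (I) The first two derivatives of $P$ are bounded independently of $N$. The claims about $u_0$ follow because it is a sum over separate blocks.

For $c\in\mathbb R^S$, let $\Lambda=\sum_t\Gamma_tc_t$. Toss independent coins with success probabilities $G_t$. Then $\Gamma_t$ is the probability that the first failure occurs at $t$, so $|\Lambda|\le\|c\|_\infty$. Moreover, $\Lambda$ is affine in each $G_t$, and
$$\frac{\partial\Lambda}{\partial G_t}=(\Lambda_{>t}-c_t)\prod_{k<t}G_k,\qquad|\Lambda_{>t}|\le\|c\|_\infty,\tag{7}$$
where $\Lambda_{>t}$ is the same expression as $\Lambda$, formed from stages $t+1,\dots,S$.

Regard $\Lambda$ as a function of $(s,c)\in\mathbb R^S\times[-1,1]^S$. By (7) and the identity for $G'^2$:

- $(\partial_{s_t}\Lambda)^2\le C\Gamma_t$ and $|\partial_{s_t}^2\Lambda|\le C$;
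- for $k<t$, $(\partial_{s_k}\partial_{s_t}\Lambda)^2$ is at most $C$ times the probability that the first two failures occur at $k$ and $t$.

Summing these probabilities bounds $\|\nabla_s\Lambda\|$ and the Frobenius norm of the off-diagonal part of $\nabla_s^2\Lambda$. Since $\Lambda$ is linear in $c$, the bounds on $|\Lambda|$ and $\|\nabla_s\Lambda\|$ also bound $\nabla_c\Lambda$ and $\nabla_s\nabla_c\Lambda$. The function $\Lambda$ is $C^1$, and it is $C^2$ off finitely many hyperplanes. Its gradient is therefore bounded and Lipschitz, with absolute constants.

Finally, $-u_j$ is $\Lambda$ composed with the blockwise map $y_t\mapsto(s_t,\sigma_{tj}P(y_t)_j)$. This map has a bounded and Lipschitz Jacobian, which proves (I).

(II) By flipping coordinates, assume that all signs are $+1$. Put $e=\mathbf 1/\sqrt N$, $\bar w=w/\sqrt N$ and $c_t=\langle\bar w,P(y_t)\rangle$. Then $\|\bar w-e\|\le0.05$ and $|c_t|\le1.05$. After multiplication by $\sqrt N$, block $t$ of the vector in (II) is
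$$b_t=H'(\|y_t\|)\,\hat y_t-\nabla P(y_t)\,q_t,$$
where a hat denotes normalization to unit length, and
$$q_t=a_te+\Gamma_t\bar w,\qquad a_t=\Big(4+\frac{\partial\Lambda}{\partial G_t}\Big)G'(s_t).$$
By (7), $a_t\ge G'(s_t)\ge0$. Hence $\|q_t\|\ge0.95(a_t+\Gamma_t)$.

We claim that
$$\|b_t\|\ge\min\{1/2,\ \|q_t\|/23\}.\tag{8}$$
Assume $q_t\ne0$, which forces $s_t<1/4$. The symmetric matrix $\nabla P(y_t)$ has eigenvalue $\iota=(1+\|y_t\|^2)^{-3/2}$ along $y_t$, and its other eigenvalues are at least $\iota$. If $\|y_t\|\le1$, then $H'=0$ and $\|b_t\|\ge2^{-3/2}\|q_t\|$.

If $\|y_t\|>1$, then $\|P(y_t)\|>1/\sqrt2$, so $\langle\hat y_t,e\rangle\le\sqrt2/4$. Therefore
$$\vartheta:=\langle\hat y_t,\hat q_t\rangle\le\frac{\sqrt2/4+0.05}{0.95}<\frac12.$$
Testing against $\hat y_t-\hat q_t$ gives
$$\langle b_t,\hat y_t-\hat q_t\rangle\ge(1-\vartheta)\big(H'(\|y_t\|)+\iota\|q_t\|\big).$$
Since $\|\hat y_t-\hat q_t\|=\sqrt{2(1-\vartheta)}$, we get $\|b_t\|\ge\frac12(H'(\|y_t\|)+\iota\|q_t\|)$. For $\|y_t\|\le2$, use $\iota\ge5^{-3/2}$. For $\|y_t\|>2$, use $H'=1$. This proves (8).

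Now let $t$ be the first index with $G_t\le1/2$. It exists because $G_S=0$. If $\prod_{k<t}G_k\ge1/2$, then $\Gamma_t\ge1/4$. Otherwise $\sum_{k<t}(1-G_k)\ge1/2$, and so $\sum_{k<t}G'(s_k)^2\ge16\pi^2$. In both cases $(\sum_k\|q_k\|^2)^{1/2}\ge0.95/4$. With (8), this gives $(\sum_k\|b_k\|^2)^{1/2}\ge1/100$. ∎

### C.2 Base Losses and Bumps

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Choose it to equal $1$ on an interval of length $1-1/(2d)$, with $|\varphi'|\le Cd$ and $|\varphi''|\le Cd^2$. Then $(\int\varphi)^d\ge1/2$. Given an integer $K$ and an increasing function $\Psi$, the $nK^d$ *bumps* are
$$z\mapsto\prod_{l=1}^d\varphi\big(K\Psi(z_l-x_l^{(i)})-a_l\big),\qquad i\in[n],\quad a\in\{0,\dots,K-1\}^d.$$
We use two base losses $f^0(z)$. In each case, $\nu$ denotes the worst-case distribution when there is a single data point, placed at the origin.

*Gaussian base, for part (I).* Take $f^0=0$, so that $\nu=\mathcal N(0,\epsilon I)$. Let $\Psi$ be the distribution function of $\mathcal N(0,\epsilon)$. Each bump attached to the origin has $\nu$-integral $\mathfrak m/K^d$, where $\mathfrak m=(\int\varphi)^d\in[1/2,1]$. Set $h_0=c\min\{1,\sqrt\epsilon\}\,d^{-3/2}$.

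*Flat base, for parts (II) and (III).* Let $b=L_1/(2\lambda)$. Define $\psi$ by
$$\psi'(t)=\lambda\min\{t,(2b-t)_+\},\qquad\psi(2b)=0,$$
and take $f^0(z)=\sum_i\psi(\|z-x^{(i)}\|)$. For data more than $4b$ apart, $\nabla f^0$ is $\lambda$-Lipschitz and $\|\nabla f^0\|\le L_1/2$.

Relative to its value at $0$, the density of $\nu$ at radius $t$ is $\exp((\psi(t)+\lambda b^2-\lambda t^2/2)/\tau)$. This ratio equals $1$ for $t\le b$, never exceeds $1$, and is at most $e^{-t^2/4}$ for $t\ge2b$. So $\nu$ has constant density on the ball of radius $b$, and this density is bounded below uniformly in $\epsilon\le1$.

Take $\Psi(t)=\sqrt d\,t/b$, which places the bumps inside that ball. Each has $\nu$-integral $\mathfrak m/K^d$, where $\mathfrak m\in[c,1]$ and $c$ does not depend on $\epsilon$ or $K$. Set $h_0=c\min\{1,b\}\,d^{-2}$.

For both bases, every bump $\phi$ satisfies
$$\|\nabla\phi\|\le1/r,\qquad\|\nabla^2\phi\|\le1/r^2,\qquad\text{where } r:=h_0/K\le1.\tag{9}$$
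These bounds remain true if $h_0$ is decreased.

Let $\nu_i$ be the $i$-th worst-case distribution under $f^0$. As the data separate, $\nu_i$ recentered at $x^{(i)}$ converges to $\nu$ in total variation, by dominated convergence. For any $K$, we can therefore place the data so that the bumps have disjoint compact supports and each satisfies
$$\frac1n\sum_i\mathbb E_{\nu_i}\phi\in[0.99,1.01]\cdot\frac{\mathfrak m}{nK^d}.\tag{10}$$

### C.3 Proof of Theorem 5.1(I) and (II)

**The instance.** Let $L\le\min\{1,\Delta/8\}$ be a small constant, and set
$$X=\Big(\frac{\mathfrak mLh_0}{200\varrho}\Big)^2,\quad K=\Big\lceil\Big(\frac{100X}n\Big)^{\frac1{d+2}}\Big\rceil,\quad N=\Big\lfloor\frac X{K^2}\Big\rfloor,\quad S=\Big\lfloor\frac{\Delta\sqrt N}{8Lr^2}\Big\rfloor.$$
The smallness condition on $\varrho$ ensures $X\ge\varrho^{-1/2}$. We also have $100X\le\varrho^{-2}$ and $K\le2\max\{1,(100X/n)^{1/(d+2)}\}$. Hence
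$$\frac X{K^2}\ge\frac X4\min\{1,h_*\}^2,\qquad\frac X{K^2}\ge\frac{X^{1/3}}{100}.$$
For small $\varrho$, the floors in $N$ and $S$ each lose at most a factor of two. Substituting $r=h_0/K$ gives
$$N\ge\frac{\varrho^{-1/6}}{200},\qquad c\,\mathfrak m^3L^2\Delta h_0\,\varrho^{-3}\min\{1,h_*\}\le NS\le\Delta\varrho^{-3}.\tag{11}$$

Since $nK^d\ge100N$, the bumps can be divided into $N$ groups whose sizes are within $1\%$ of $nK^d/N$. Let $\phi_j$ be the sum of the bumps in group $j$. Take $d_\theta=NS$, $\theta_0=0$ and
$$f_\theta(z)=f^0(z)+Lr^2\Big[\mathfrak m\,u_0(\theta/r)+\sum_{j=1}^N\phi_j(z)\,u_j(\theta/r)\Big].$$

**The assumptions hold.** At most one bump is active at any $z$. By Lemma C.1(I) and (9), the gradient of $f-f^0$ is $CL$-Lipschitz, and its norm is at most
$$CLr\big(1+\sqrt{S/N}\big)\le C\big(L+\sqrt{L\Delta}\big).$$
Moreover, $f-f^0$ vanishes at $\theta=0$ and is everywhere at least $-Lr^2(4S/\sqrt N+1)\ge-\Delta$. For small $L$, Assumptions 2.1 and 4.1 therefore hold. For the flat base, this uses $L_2>\lambda$.

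For the Gaussian base, $V_{\theta,i}$ is $(1-CL/\lambda)/\epsilon$-strongly convex. This modulus is at least $\alpha$ for small $L$. Strong convexity with modulus $\alpha$ implies Assumption 3.2, by the Bakry–Émery criterion [21].

We also arrange that
$$Lr^2/\tau\le1/100.\tag{12}$$
In part (I), take $L\le\tau/100$. In part (II), fix $L$ first. The definition of $K$ gives $r\le Ch_0^{d/(d+2)}h_*\le Ch_0^{d/(d+2)}\sqrt\epsilon$. So (12) holds for a small $h_0$ that does not depend on $\epsilon$.

**The gradient is large before the last stage.** By (2),
$$\nabla F(\theta)=\mathfrak mLr\Big[\nabla u_0+\frac1N\sum_jw_j\nabla u_j\Big](\theta/r),\qquad w_j=\frac N{\mathfrak m\,n}\sum_i\mathbb E_{\mu^{\theta,i}}\phi_j.$$
The term containing $u_0$ does not depend on $z$, so (12) gives $d\mu^{\theta,i}/d\nu_i\in[e^{-0.02},e^{0.02}]$. Combining this with (10) and the group sizes yields $|w_j-1|\le1/20$. By Lemma C.1(II),
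$$s_S(\theta/r)\le\tfrac18\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge\frac{\mathfrak mLr}{100\sqrt N}\ge2\varrho.\tag{13}$$

**Progress is slow.** Draw all signs independently and uniformly, and fix the algorithm's random seed. Let $m=\lfloor N/256\rfloor$. Divide the first $mS$ queries into $S$ consecutive phases of length $m$.

Consider a simulated run in which phase $t$ is answered using the loss with $G_t,\dots,G_S$ replaced by zero. An answer at $(\theta,z)$ then depends on $\sigma_1,\dots,\sigma_{t-1}$ and on at most one further sign. That sign is $\sigma_{tj}$, where $z$ lies in the support of $\phi_j$.

When a query in phase $t$ is chosen, at most $m$ entries of any $\sigma_k$ with $k\ge t$ have been read. They contribute at most $\sqrt{m/N}\le1/16$ to $s_k$, because $\|P\|\le1$. The unread entries are conditionally independent and uniform. Hoeffding's inequality gives
$$\mathbb P\big(s_k(\theta/r)\ge1/8\big)\le e^{-N/512}.$$
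The same bound holds for $s_S$ at the output, if the simulated run stops within $mS$ queries.

By (11), the union of these events has probability at most $(mS+1)Se^{-N/512}\le1/8$ for small $\varrho$. Outside this union, the true and simulated losses agree near every query. The two runs then coincide through the first $mS$ queries.

Suppose that the algorithm uses at most $mS/2$ queries in expectation on every instance. By Markov's inequality, it stops within $mS$ queries with probability at least $1/2$. So with probability at least $3/8$, its output has $s_S<1/8$. By (13),
$$\mathbb E\|\nabla F(\widehat\theta)\|^2\ge\tfrac32\varrho^2$$
on average over the signs. The algorithm therefore fails on some instance. Hence the complexity is at least $mS/2\ge cNS$, and (11) gives both claims. ∎

### C.4 Proof of Theorem 5.1(III)

Place all data at the origin, and use the single-well flat base $f^0(z)=\psi(\|z\|)$. Let $K=\lfloor c_1(\epsilon\log(1/\epsilon))^{-1/2}\rfloor$ and $r=h_0/K$. Choose a bump $\phi$ uniformly among the $K^d$ bumps, and independently choose $\vartheta$ uniformly in $\{0,\pi/2\}$. With $d_\theta=1$, set
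$$f_\theta(z)=f^0(z)+Lr^2\phi(z)\big(2+\sin(\theta/r+\vartheta)\big).$$
By (9), Assumptions 2.1 and 4.1 hold for a small constant $L$.

The worst-case distribution is $\mu\propto e^{a\phi}\nu$, with $a\ge Lr^2/\tau$. Since $\nu(\phi=1)\ge cK^{-d}$,
$$\mu(\phi\le1/2)\le CK^de^{-a/2}\le1/2$$
once $c_1$, and then $\epsilon$, are small enough. Thus $\mathbb E_\mu\phi\ge1/4$, and
$$|F'(\theta)|\ge\tfrac14Lr\,|\cos(\theta/r+\vartheta)|.$$

Suppose that the algorithm uses at most $K^d/8$ queries in expectation. It stops within $K^d/2$ queries with probability at least $3/4$. Until it queries the support of $\phi$, it sees only $f^0$. It therefore finds that support within $K^d/2$ queries with probability at most $1/2$.

So with probability at least $1/4$, the algorithm stops without finding the bump. This event, and the output on it, are independent of $\vartheta$. Averaging over $\vartheta$ gives
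$$\mathbb E|F'(\widehat\theta)|^2\ge\frac{L^2r^2}{128}>\epsilon\ge\varrho^2$$
for small $\epsilon$. The complexity is therefore at least $K^d/8$. ∎
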